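# Greedy Dominates up to an Optimal Slowdown in Smoothed Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does a learner lose by never exploring, if its contexts are randomly perturbed? For linear contextual bandits with perturbations of size $\rho$, Raghavan, Slivkins, Wortman Vaughan and Wu proved that a batched greedy algorithm matches the Bayesian regret of any competitor on the same instance, once the competitor is slowed down by a factor $\operatorname{polylog}(d,T)/\rho^2$. We determine the correct factor. With $K$ arms and contexts of constant scale it is $\Theta(\log K/\rho^2)$, independently of the horizon $T$ and the dimension $d$. The upper bound needs no batching, holds for every prior with a finite mean, and has no additive term. Thus the ordinary Bayesian greedy algorithm is $O(\log K/\rho^2)$-competitive with the Bayes-optimal algorithm at every horizon. For the least-squares greedy algorithm we also remove batching, allow any prior of finite Fisher information, and make the additive term independent of $T$.

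## 1. Introduction

A bandit algorithm explores when it gives the current user an apparently inferior action in order to serve later users better. The *greedy algorithm* never does so. It is simple, and it describes users who choose for themselves, but it can settle on a bad action forever. Smoothed analysis asks how much of this danger survives a small random perturbation of the contexts [2].

Raghavan et al. [1, Theorem 4.1] gave an answer that applies to each problem instance separately. Suppose the Bayesian greedy algorithm updates its posterior once every $Y$ rounds, where $Y\ge\operatorname{polylog}(d,T)/\rho^2$. If some competitor has Bayesian regret $R_0(\cdot)$, then greedy has Bayesian regret at most
$$Y\cdot R_0(T/Y)+\tilde O(1/T).\tag{1.1}$$
We call $Y$ the *slowdown*. They prove a similar bound for least-squares greedy under a Gaussian prior, with an additive term polylogarithmic in $T$.

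Three questions remain. Does the comparison hold for the usual greedy algorithm, which updates after every round? Must the slowdown grow with the horizon or the dimension? How small can it be?

### Our contributions

The following summary assumes that the perturbed contexts have constant scale. Section 4 gives the general bounds.

Our main result is that unbatched Bayesian greedy satisfies
$$R(T)\le 2Y_0\cdot R_0(\lceil T/Y_0\rceil),\qquad Y_0=O(\log K/\rho^2).$$
Perturbations may be correlated across actions. There is no additive term, so the bound is informative however small the optimal regret is. If batches are used, their length enters only additively. The bound (1.1) is a special case of our theorem.

For least-squares greedy we obtain the same slowdown, plus an additive term that does not depend on $T$. Here the prior must have finite Fisher information, but need not be Gaussian.

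Finally, we prove that a slowdown of $\Omega(\log K/\rho^2)$ is necessary for Bayesian greedy. This holds at every sufficiently long horizon, even with independent perturbations in two dimensions. For the plain ratio between greedy's regret and the optimal regret, our bounds give $\Theta(1/\rho^2)$ when $K$ is fixed. For growing $K$ they leave a gap of $\log\log K$ in that ratio, which we do not close.

### Map of the paper

Sections 2 and 3 cover related work and the model. Section 4 states the results and Section 5 explains the ideas. The upper bounds are proved in Section 6 and the lower bound in Section 7. The appendix collects three facts about Gaussians.

## 2. Related Work

### Positive results on the greedy algorithm

The closest work is [1]. We take from it the model, the idea of simulating a competitor from greedy's data, and the idea of comparing least squares with a Bayesian prediction made from the same data. Its simulator exploits the fact that contexts chosen within a batch do not depend on the rewards in that batch. Without batches, a different simulator is needed.

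Kannan et al. [2] introduced the smoothed model and proved $\tilde O(\sqrt T)$ regret. Sivakumar et al. [4] sharpened their bounds. They also showed that, under independent perturbations, the second-moment matrix of the chosen context has eigenvalues $\Omega(\rho^2/\log K)$. Bastani et al. [3] and Kim and Oh [5] proved logarithmic or polylogarithmic regret under diversity and anti-concentration conditions. These results bound regret by a rate, rather than by the best regret achievable under a given prior. Singhvi et al. [6] study asymptotic Bayes optimality in a high-dimensional Gaussian model with isotropic arms. Our comparison is non-asymptotic, with arbitrary priors and mean contexts.

### Technical aspects

On adaptively collected data, least-squares errors need not be Gaussian [7], and the error in a single coordinate can grow with the dimension [8]. We use several known tools to deal with this.

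- The weights in Lemma 6.3 are a variant of the $W$-decorrelation weights of Deshpande et al. [9].
- Padding a martingale to a fixed variance (Lemma A.1) is a standard device. Answering adaptive Gaussian queries from one Gaussian observation is familiar from differential privacy [10].
- Lemma 6.5 combines a Bernoulli decomposition (see [11]) with the energy inequality for the least-mean-squares algorithm [12].
- The monotonicity argument in Lemma 6.2 comes from work on Gaussian maxima [13], and (6.7) is a form of Tweedie's formula [15].

## 3. Our Model and Preliminaries

A latent vector $\theta\in\mathbb R^d$ is drawn from a prior with $\mathbb E|\theta|<\infty$. In round $t$ the learner sees context vectors $x_{a,t}\in\mathbb R^d$ for at most $K$ available arms, where $K\ge2$. These tuples are i.i.d. across rounds and independent of $\theta$. The learner picks one of the vectors, denoted $x_t$, and observes $r_t=\theta^\top x_t+\eta_t$, with independent noise $\eta_t\sim\mathcal N(0,1)$. Its *Bayesian regret* is
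$$R(T)=\mathbb E\sum_{t\le T}\Big(\max_a\theta^\top x_{a,t}-\theta^\top x_t\Big).$$
A competitor $\mathtt{ALG}_0$ is any algorithm, possibly randomized and tailored to the prior, the context distribution and the horizon. Its Bayesian regret over its first $n$ rounds is $R_0(n)$.

### Data diversity

Contexts have the form $x_a=\mu_a+\varepsilon_a$. The tuple of means has an arbitrary distribution with $|\mu_a|\le1$. Given the means, the perturbations are jointly Gaussian and centered, with $\operatorname{Cov}(\varepsilon_a,\varepsilon_{a'})=\Gamma_{aa'}I$, where
$$\rho^2\le\Gamma_{aa}\le\bar\rho^2\qquad\text{and}\qquad\Gamma_{aa'}\le\Gamma_{aa}\quad\text{for all }a,a'.$$
*Action-independent perturbation* is the case $\Gamma=\rho^2I$.

This includes the model of [1], in which $\varepsilon_a$ is a sum of independent base perturbations indexed by sets $S\ni a$, so that $\Gamma_{aa'}=\sum_{S\ni a,a'}\rho_S^2$. It also allows arbitrary correlations between arms of equal variance. The norm estimates in [1] take $\bar\rho=\rho$; we keep the two parameters separate. Put
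$$\kappa=1+\log K,\qquad L^2=2+8\bar\rho^2(d+\log K).$$
The parameter $L$ measures the scale of the contexts. It is $O(1)$ when $\bar\rho=\rho\le\min\{d^{-1/2},\kappa^{-1/2}\}$.

### Greedy algorithms

For $\phi\in\mathbb R^d$, let $x(\phi)$ be the context that maximizes $\phi^\top x_a$, with ties broken by smallest index. The history is $h_t=((x_s,r_s))_{s\le t}$. An algorithm is *greedy-style* if in round $t$ it plays $x(\phi_t)$, where $\phi_t$ is a function of $h_{t-1}$.

With batch size $B\ge1$, round $t$ uses the first $B\lfloor(t-1)/B\rfloor$ observations. **BayesGreedy** takes $\phi_t$ to be their posterior mean. **FreqGreedy** takes a least-squares estimate, chosen by any fixed measurable rule if it is not unique. The unbatched algorithms have $B=1$.

### A note on notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letter $C$ denotes absolute constants that may vary from line to line, and $O(\cdot)$ hides only absolute constants.

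## 4. Statement of the Results

Say that the prior has *Fisher information* $J$ if it has a density $p$ with weak gradient $\nabla p=p\,s$, and $J=\mathbb E|s(\theta)|^2$.

**Theorem 4.1.** *There is an integer $Y_0=O(L^2\kappa/\rho^2)$ such that the following holds for every instance, competitor, horizon $T$, batch size $B\ge1$, and integer $Y\ge Y_0$.*

*(a) BayesGreedy satisfies*
$$R(T)\le Y\,R_0(\lceil T/Y\rceil)+\big(2Ye^{-Y/Y_0}+B-1\big)R_0(1).\tag{4.1}$$
*The summand $B-1$ can be omitted if $B$ divides $Y$. In particular, without batching,*
$$R(T)\le2Y_0\,R_0(\lceil T/Y_0\rceil)\le 2Y_0\,R_0(T).\tag{4.2}$$

*(b) If the prior has Fisher information $J<\infty$, then FreqGreedy satisfies the same bounds with the extra additive term*
$$O\Big((Y_0+B)\,L\,\mathbb E|\theta|+Y_0\sqrt J\,\log\big(2+K\sqrt J/\rho\big)\Big).$$

**Remark 4.2.** Taking $B=Y$ with $2Y_0\log T\le Y\le T$ makes the last term of (4.1) at most $2R_0(1)/T$. This recovers (1.1). For a prior $\mathcal N(\bar\theta,\Sigma)$ we have $J\le d/\lambda_{\min}(\Sigma)$ and $\mathbb E|\theta|\le|\bar\theta|+\sqrt{d\lambda_{\max}(\Sigma)}$. So part (b) gives a horizon-free version of the additive term in [1, Theorem 4.1(b)], without its hypothesis $\lambda_{\min}(\Sigma)\ge\rho^{-4}/T$.

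The next theorem shows that the slowdown is optimal when $L=O(1)$.

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Consider action-independent perturbation with $d,K\ge2$, any batch size, and any $T\ge\kappa/\rho^2$. Let $R(T)$ be the Bayesian regret of BayesGreedy.*

*(a) If $\rho\le c/\sqrt\kappa$, there is an instance with $R(T)\ge c\sqrt{\kappa T}/\rho$ on which, for each positive integer $Y\le c\kappa/\rho^2$, some competitor has*
$$Y\,R_0(\lceil T/Y\rceil)\le R(T)/10.$$

*(b) If $\rho\le c/\kappa$, there are an instance and a competitor with $R(T)\ge c\sqrt{\kappa T}/\rho$ and*
$$R(T)\ge\frac{c\,\kappa}{\rho^2\log(2+\kappa)}\,R_0(T).$$

The priors in Theorem 4.3 are supported on the unit ball. Hence an additive term $o(\sqrt T)$, uniform over such priors, would not permit a smaller slowdown in (4.2).

## 5. Overview: Key Techniques

BayesGreedy makes the best possible one-round use of its data. So it suffices to show that $O(nY_0)$ greedy rounds can reproduce $n$ rounds of any competitor.

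A simulation that is merely accurate in total variation does not give (4.2). Its rare errors may cost the largest possible regret, which can be arbitrarily larger than $R_0(T)$. We require instead that the simulated law be at most $1+\delta$ times the true law *on every event*. Since regret is nonnegative, this costs a factor $1+\delta$. The simulator may also fail visibly. We then copy the competitor's first-round rule, whose regret is $R_0(1)$.

The simulator has two stages. The first produces a vector $(I-D)\theta+N$, where $N$ is exactly Gaussian and $D$ is a known, exponentially small matrix. The bias $D\theta$ still matters, because $\theta$ is unbounded. Correcting it through a norm bound on an estimate of $\theta$ would bring in the dimension.

The second stage therefore corrects the bias only in the direction that the competitor currently queries. For any short vector $v$, a constant fraction of greedy's contexts can be written as $\bar x\pm v$, with a fair sign independent of $\bar x$. In effect, greedy runs a randomized trial along any direction we choose. This gives a subgaussian estimate of $v^\top\theta$ with no loss in $d$.

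## 6. Analysis: Greedy Algorithms

### 6.1. Data diversity under perturbations

We measure diversity by how little the law of the chosen context changes under translation. Let $W=\max_a|x_a|^2$.

**Definition 6.1.** A context distribution is *$(b,L)$-smooth* if $\mathbb E\,e^{W/L^2}\le e$ and $x(\phi)$ has a density $q_\phi(x)$, jointly measurable in $(\phi,x)$, such that
$$\int\big(q_\phi(x)-q_\phi(x+v)\big)_+\,dx\le b|v|\qquad\text{for all }\phi,v\in\mathbb R^d.\tag{6.1}$$

The left side of (6.1) is the total variation distance between $x(\phi)$ and $x(\phi)+v$.

**Lemma 6.2.** *The model of Section 3 is $(b,L)$-smooth with $b=\sqrt{2\kappa}/\rho$.*

*Proof.* Both conditions are preserved by mixtures, so fix the available arms and their means. We have $W\le2+2\max_a|\varepsilon_a|^2$ and $\mathbb E\exp(\max_a|\varepsilon_a|^2/(4\bar\rho^2))\le K2^{d/2}$. Jensen's inequality with exponent $8\bar\rho^2/L^2\le1$ gives $\mathbb E\,e^{W/L^2}\le e$.

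Fix an arm $a$, and let $f_a$ be the density of $x_a$. For $a'\ne a$ write $x_{a'}=\lambda_{a'}x_a+y_{a'}$, where $\lambda_{a'}=\Gamma_{aa'}/\Gamma_{aa}\le1$. The tuple $(y_{a'})$ is independent of $x_a$. Arm $a$ is chosen exactly when $(1-\lambda_{a'})\phi^\top x_a\ge\phi^\top y_{a'}$ for all $a'\neq a$, with strict inequality for $a'<a$. Hence
$$q_\phi(x)=\sum_af_a(x)F_a(\phi^\top x),$$
where each $F_a:\mathbb R\to[0,1]$ is nondecreasing.

The left side of (6.1) is unchanged when $v$ is replaced by $-v$, so assume $\phi^\top v\ge0$. By monotonicity it is at most
$$\sum_a\int F_a(\phi^\top x)\big(f_a(x)-f_a(x+v)\big)_+\,dx.\tag{6.2}$$
Let $a^*$ be the chosen arm. Then (6.2) equals
$$\mathbb E\Big(1-\exp\Big(-\frac{v^\top\varepsilon_{a^*}+|v|^2/2}{\Gamma_{a^*a^*}}\Big)\Big)_+
\le\mathbb E\max_a\Big(\frac{v^\top\varepsilon_a}{\Gamma_{aa}}\Big)_++\frac{|v|^2}{2\rho^2}
\le b|v|+\frac{|v|^2}{2\rho^2},$$
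by Fact A.3. Apply this to $v/m$, use the triangle inequality $m$ times, and let $m\to\infty$. ∎

From now on put $\Lambda=b^2L^2$ and $\ell=3L$. Smoothness gives $\mathbb EW\le L^2$ and $\Pr[W>4L^2]\le e^{-3}$. Applying (6.1) to a half-space gives, for every unit vector $u$,
$$\Pr\big[|u^\top x(\phi)|\le r\big]\le2br.\tag{6.3}$$
With $r=1/(4b)$ this yields $\mathbb E(u^\top x(\phi))^2\ge1/(32b^2)$. Summing over an orthonormal basis,
$$1\le d\le32\Lambda.\tag{6.4}$$

The proof of Theorem 4.1(a) uses only smoothness, and gives $Y_0=O(\Lambda)$. It therefore covers other perturbations too. For example, suppose they are independent across arms and bounded, with densities satisfying (6.1) with constant $b_0$. Then (6.2) gives $b=Kb_0$.

### 6.2. Reward simulation without batches

Fix $\theta$ and a greedy-style algorithm, and let it run forever. A *procedure* starts at a stopping time and reads the next $\tau$ observations, where $\tau$ is determined by a stopping rule. It knows the past history, the algorithm and the context distribution, and it may use private randomness. It does not know $\theta$ and does not affect the run.

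All claims about a procedure hold conditionally on $\theta$ and on everything that happened before it started. A procedure has *cost* $k$ if $\mathbb E\,e^{\tau/32}\le e^{k\Lambda}$. Costs add when procedures run one after another.

**Lemma 6.3.** *There is a procedure of cost $O(1)$, called a* block*, that chooses $w_s\in\mathbb R^d$ after seeing $x_s$ but before seeing $r_s$, and stops with*
$$\Big\|I-\sum_sw_sx_s^\top\Big\|\le\frac12,\qquad\sum_sw_sw_s^\top\preceq\ell^{-2}I,\qquad\sum_sx_sx_s^\top\succeq L^2I.$$

*Proof.* Number the rounds from the start of the block. Set $A_0=I$ and
$$w_s=\ell^{-2}A_{s-1}x_s\mathbf 1\{|x_s|\le\ell\},\qquad A_s=A_{s-1}-w_sx_s^\top.$$
Stop as soon as $\|A_s\|\le1/2$. Expanding the product gives $A_sA_s^\top\preceq A_{s-1}A_{s-1}^\top-\ell^2w_sw_s^\top$, and the second claim follows by telescoping. The first two claims imply the third: for a unit vector $u$,
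$$\frac12\le\Big|\sum_sw_sx_s^\top u\Big|\le\ell^{-1}\Big(\sum_s(x_s^\top u)^2\Big)^{1/2}.$$

To bound $\tau$, continue the recursion indefinitely. Fix a unit vector $z$ and let $z_s=A_s^\top z$. Then
$$|z_s|^2\le|z_{s-1}|^2-\ell^{-2}(z_{s-1}^\top x_s)^2\,\mathbf 1\{|x_s|\le\ell\}.$$
By (6.3) with $r=1/(8b)$, each step has $|z_s|^2\le(1-\frac1{576\Lambda})|z_{s-1}|^2$ with conditional probability at least $\frac34-e^{-3}>\frac12$. By Azuma's inequality, at least $m/4$ of the first $m$ steps do so, except with probability $e^{-m/8}$. For $m\ge6400\Lambda$ this gives $|z_m|\le1/4$.

Take a union bound over a $\frac12$-net of the sphere with at most $5^d$ points. By (6.4),
$$\Pr[\tau>m]\le5^de^{-m/8}\le e^{-m/16}\qquad\text{for integers }m\ge6400\Lambda.$$
Since $\Lambda\ge1/32$, it follows that $\mathbb E\,e^{\tau/32}\le e^{C\Lambda}$. ∎

We next combine blocks, passing the bias of each one on to its successor.

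**Lemma 6.4.** *For every integer $k\ge1$, a procedure of cost $O(k)$ outputs a matrix $D$ and a vector $G$ such that*
$$\|D\|\le2^{-k}/k,\qquad N:=G-(I-D)\theta\sim\mathcal N\big(0,I/(kL^2)\big).$$

We do not claim that $N$ and $D$ are independent.

*Proof.* Run $2k$ blocks, and let $A^{(j)}=I-\sum_{s\in\text{block }j}w_sx_s^\top$. Define
$$H_1=I/k,\qquad H_{j+1}=H_jA^{(j)}+\mathbf 1\{j<k\}\,I/k,\qquad D=H_{2k+1}.$$
The matrix $H_j$ is known before block $j$ begins. By induction, $\|H_j\|\le2/k$ for $j\le k$, and $\|H_{k+i}\|\le2^{1-i}/k$ for $i\ge1$. This bounds $\|D\|$ and gives $\sum_j\|H_j\|^2\le6/k$.

Telescoping gives $\sum_{j\le2k}H_j(I-A^{(j)})=I-D$. Therefore
$$\sum_j\sum_{s\in\text{block }j}H_jw_sr_s=(I-D)\theta+\sum_j\sum_{s\in\text{block }j}H_jw_s\eta_s.$$
The observable matrix $Q=\sum_j\sum_{s\in\text{block }j}H_jw_sw_s^\top H_j^\top$ satisfies $Q\preceq6I/(k\ell^2)\preceq I/(kL^2)$. Obtain $G$ by adding fresh Gaussian noise of covariance $I/(kL^2)-Q$ to the left side. Lemma A.1 gives the law of $N$. ∎

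The second stage estimates one linear functional of $\theta$.

**Lemma 6.5.** *Given a vector $z\ne0$, a procedure of cost $O(1)$ outputs a number $\psi$ with*
$$\mathbb E\exp\Big(\frac{L^2(\psi-z^\top\theta)^2}{107^2\,|z|^2}\Big)\le2.$$

*Proof.* By scaling, it suffices to treat a vector $z=v$ with $|v|=1/(8b)$. Let $m=\lceil32\Lambda\rceil$. By (6.4), $|v|\le L$ and $d\le m\le64\Lambda$.

*A rough estimate.* Apply Lemma 6.4 with $k=1$, and set $\vartheta=(I-D)^{-1}G$. Then $\Delta=\theta-\vartheta$ satisfies $|\Delta|\le2|N|$, and $L^2|N|^2\sim\chi^2_d$. It remains to estimate $\beta=v^\top\Delta$.

*Extracting a sign.* In each later round, the procedure knows the conditional density $q=q_{\phi_s}$ of the chosen context. Put
$$\bar q(y)=\min\{q(y+v),q(y-v)\}\,\mathbf 1\{|y|\le\ell\}.$$
Then $\int\bar q\ge1-2b|v|-e^{-3}\ge1/2$. On seeing the context $x$, draw $\sigma\in\{+1,-1,0\}$ with
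$$\Pr[\sigma=\pm1\mid x]=\frac{\bar q(x\mp v)}{2q(x)}\le\frac12,$$
and set $\bar x=x-\sigma v$. Call the round *marked* if $\sigma\ne0$.

For either sign, the joint density of that sign and $\bar x=y$ is $\bar q(y)/2$. So each round is marked with conditional probability at least $1/2$. In a marked round, $\sigma$ is uniform given the past, $\bar x$, and the current reward noise. Wait for $m$ marked rounds, and index them by $j=1,\dots,m$. Each waiting time $\tau'$ has $\mathbb E\,e^{\tau'/32}\le e$, so the cost is $O(1)$.

*The estimator.* In marked round $j$ we can compute
$$y_j=r_j-x_j^\top\vartheta=\bar x_j^\top\Delta+\sigma_j\beta+\eta_j.$$
We predict the first summand online. Let $p_1=0$ and $p_{j+1}=p_j+\ell^{-2}\bar x_j(y_j-\bar x_j^\top p_j)$. Output
$$\psi=v^\top\vartheta+\frac1m\sum_j\sigma_j(y_j-\bar x_j^\top p_j).$$
Write $e_j=\bar x_j^\top(\Delta-p_j)$, and define
$$S=\sum_j\sigma_j(e_j+\eta_j),\qquad V=\sum_j(e_j+\eta_j)^2.$$
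Then $\psi-v^\top\theta=S/m$.

*Bounding $V$.* Let $\nu_j=\sigma_j\beta+\eta_j$. Since $|\bar x_j|\le\ell$,
$$\ell^2|\Delta-p_{j+1}|^2-\ell^2|\Delta-p_j|^2\le-2e_j(e_j+\nu_j)+(e_j+\nu_j)^2=\nu_j^2-e_j^2.$$
Sum over $j$ and use $m\beta^2\le L^2|\Delta|^2$. This gives $\sum_j e_j^2\le11L^2|\Delta|^2+2\sum_j\eta_j^2$, and hence
$$V\le88\Big(L^2|N|^2+\sum_j\eta_j^2\Big).$$
The bracket is $\chi^2_{d+m}$-distributed, because marking does not look at the current reward. Since $\mathbb E\exp(\chi^2_{d+m}/4)\le2^m$,
$$\Pr[V>w]\le e^{-w/704}\qquad\text{for }w\ge704m.\tag{6.5}$$

*Bounding $S$.* The sign $\sigma_j$ is uniform given the past and $e_j+\eta_j$. As $\cosh y\le e^{y^2/2}$, we get $\mathbb E\exp(\lambda S-\lambda^2V/2)\le1$ for all real $\lambda$. Consequently
$$\Pr[|S|\ge s,\ V\le w]\le2e^{-s^2/(2w)}.$$
For $0\le u\le m$, take $w=704m$ and use (6.5) to obtain $\Pr[S^2>1408mu]\le3e^{-u}$. For $u>m$ the same bound follows from $S^2\le mV$ and (6.5). Integrating the tail gives $\mathbb E\exp(S^2/(5632m))\le2$. Finally,
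$$L^2(\psi-v^\top\theta)^2/|v|^2=64\Lambda S^2/m^2\le2S^2/m,$$
and $2\cdot5632\le107^2$. ∎

An *$n$-round transcript* of $\mathtt{ALG}_0$ consists of its random seed and its first $n$ context tuples and rewards. Let $P^0_\theta$ be the law of this transcript given $\theta$.

**Lemma 6.6 (simulation).** *There is an absolute integer constant $k_0$ such that the following holds for all integers $n\ge1$ and $k\ge\max\{8n,k_0\}$. A procedure of cost $O(k)$ either aborts or outputs an $n$-round transcript. For every $\theta$ and every measurable set $E$ of transcripts,*
$$\Pr[\text{abort}]\le e^{-k/8},\qquad\Pr[\text{output}\in E]\le(1+e^{-k/8})\,P^0_\theta(E).$$

*Proof.* *Construction.* Privately draw the seed and $n$ context tuples, and denote them jointly by $\omega$. Let $W_i$ be the value of $W$ for the $i$-th tuple. Abort if $\sum_iW_i>kL^2/4$. By Markov's inequality this has probability at most $e^{n-k/4}\le e^{-k/8}$.

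Otherwise obtain $D$ and $G$ from Lemma 6.4. Put $\epsilon=107\cdot2^{-k}$, and choose $k_0$ so that $\epsilon\le1/2$ and $e^{\epsilon k/4}\le1+e^{-k/8}$ for all $k\ge k_0$. For $i=1,\dots,n$ do the following.

1. Let $u_i$ be the context that $\mathtt{ALG}_0$ chooses, given $\omega$ and the simulated rewards so far. Let $U_i$ be the matrix with rows $u_1^\top,\dots,u_i^\top$. Set
$$\Sigma_i=\tfrac12I_i-U_iU_i^\top/(kL^2)\succeq\tfrac14I_i.$$
2. Draw $\xi_i$ from the conditional law of the last coordinate of $\mathcal N(0,\Sigma_i)$, given that the other coordinates are $\xi_1,\dots,\xi_{i-1}$.
3. Run Lemma 6.5 on new rounds with $z_i=D^\top u_i$, obtaining $\psi_i$. If $z_i=0$, set $\psi_i=0$.
4. Draw $g_i\sim\mathcal N(0,(1-\epsilon)/2)$, and report the reward $y_i=u_i^\top G+\psi_i+\xi_i+g_i$.

The total cost is $O(k+n)=O(k)$.

*Comparison with an ideal process.* Let $\zeta_i=\psi_i-z_i^\top\theta+g_i$. Then
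$$y_i=u_i^\top\theta+(u_i^\top N+\xi_i)+\zeta_i.$$
Thus, for fixed $\theta$, the transcript is a function of $(\omega,N,\xi_1,\zeta_1,\dots,\xi_n,\zeta_n)$.

We have $|z_i|\le2^{-k}L$. By Lemmas 6.5 and A.2, the density of $\zeta_i$, given everything before step 3, is at most $e^{2\epsilon}$ times the $\mathcal N(0,\frac12)$ density. The same bound then holds given only the earlier entries of the tuple. The conditional law of $\xi_i$ is determined by the earlier entries.

Define the *ideal process* by drawing each $\zeta_i$ independently from $\mathcal N(0,\frac12)$ and keeping all other conditional laws. On non-aborting $\omega$, the law of the tuple is at most $e^{2\epsilon n}\le1+e^{-k/8}$ times its ideal law.

*The ideal process is exact.* In the ideal process, condition on a non-aborting $\omega$ and on all the $\zeta_i$. Put $\nu_i=u_i^\top N+\xi_i$. Each $u_i$ is now a deterministic function of $\nu_1,\dots,\nu_{i-1}$. So $U_n$ and $\Sigma_n$ are functions of $\nu=(\nu_1,\dots,\nu_n)$.

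Write $\varphi_\Sigma$ for the $\mathcal N(0,\Sigma)$ density. Since $\Sigma_{i-1}$ is the leading principal submatrix of $\Sigma_i$, the conditional densities from step 2 telescope. Hence the density of $\nu$ given $N$ is $\varphi_{\Sigma_n}(\nu-U_nN)$. Fix the point $\nu$, and with it $U_n$ and $\Sigma_n$, and integrate over $N$. The result is
$$\varphi_{\Sigma_n+U_nU_n^\top/(kL^2)}(\nu)=\varphi_{I_n/2}(\nu).$$
Therefore the reward noises $\nu_i+\zeta_i$ are i.i.d. standard Gaussians given $\omega$, as in a real run of $\mathtt{ALG}_0$. ∎

### 6.3. Regret bounds for BayesGreedy

Let any greedy-style algorithm collect the history $h_t$. Let $g(t)$ be the Bayesian regret, in one fresh round, of playing $x(\mathbb E[\theta\mid h_t])$. Let $g_0(n)$ be the Bayesian regret of $\mathtt{ALG}_0$ in its $n$-th round, so that $g_0(1)=R_0(1)$.

**Theorem 6.7.** *We always have $g(t)\le g_0(1)$. Moreover, there is an integer $Y_0=O(\Lambda)$ such that, for all $n\ge1$ and $t\ge nY_0$,*
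$$g(t)\le g_0(n+1)+e^{-t/Y_0}g_0(1).$$

*Proof.* Playing $x(\mathbb E[\theta\mid h_t])$ minimizes one-round Bayesian regret among all rules that use $h_t$, the fresh contexts and private randomness. One such rule copies the first round of $\mathtt{ALG}_0$. This proves the first claim. For the second claim, we may therefore assume $g_0(n+1)\le g_0(1)$.

Let the cost in Lemma 6.6 be $C_1k$, where $C_1\ge32$. Put
$$Y_1=\lceil64C_1\Lambda\rceil\ge64,\qquad Y_0=\max\{k_0,64\}\,Y_1,\qquad k=\lfloor t/Y_1\rfloor.$$
For $t\ge nY_0$ we have $k\ge\max\{8n,\,k_0,\,32t/Y_0\}$. Start the simulator in round one. For every $\theta$, its duration satisfies
$$\Pr[\tau>t]\le e^{C_1k\Lambda-t/32}\le e^{-t/64}\le e^{-k}.$$

Consider the following rule. If the simulator outputs a transcript by time $t$, play as $\mathtt{ALG}_0$ would in round $n+1$ after that transcript. Otherwise play as $\mathtt{ALG}_0$ would in round one, with a new seed.

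Let $g_0(\cdot\mid\theta)$ denote expected regret given $\theta$. Regret is nonnegative, so by Lemma 6.6 the expected regret of this rule given $\theta$ is at most
$$(1+e^{-k/8})\,g_0(n+1\mid\theta)+2e^{-k/8}g_0(1\mid\theta).$$
Averaging over the prior gives $g(t)\le g_0(n+1)+3e^{-k/8}g_0(1)$. Finally, $3e^{-k/8}\le3e^{-4t/Y_0}\le e^{-t/Y_0}$. ∎

*Proof of Theorem 4.1(a).* Round $s$ uses $t(s)=B\lfloor(s-1)/B\rfloor$ observations. If $B$ divides $Y$, then $t(s)\ge nY$ whenever $nY<s\le(n+1)Y$. Theorem 6.7 gives
$$\sum_{s\le T}g(t(s))\le Y\sum_{n=0}^{\lceil T/Y\rceil-1}g_0(n+1)+Yg_0(1)\sum_{n\ge1}e^{-nY/Y_0}.\tag{6.6}$$
The first sum on the right is $R_0(\lceil T/Y\rceil)$, and the second is at most $2e^{-Y/Y_0}$.

For general $B$, charge $g_0(1)$ for each of the first $B-1$ rounds, and split the remaining rounds into groups of $Y$. Since $t(s)\ge s-B$, the same argument applies to these groups.

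For BayesGreedy the left side of (6.6) is $R(T)$, which proves (4.1). For (4.2), take $B=1$ and $Y=Y_0$, and use $R_0(1)\le R_0(\lceil T/Y_0\rceil)\le R_0(T)$. ∎

### 6.4. Regret bounds for FreqGreedy

*Proof of Theorem 4.1(b).* Our bound on $\sum_sg(t(s))$ also holds when FreqGreedy collects the data. Let $\theta^{\rm bay}$ and $\theta^{\rm fre}$ be the posterior mean and the least-squares estimate computed from $h_t$. It remains to sum the excess regret in a fresh round,
$$\mathrm{ex}(t)=\mathbb E\,\theta^\top\big(x(\theta^{\rm bay})-x(\theta^{\rm fre})\big).$$
We always have $\mathrm{ex}(t)\le2L\,\mathbb E|\theta|$.

Let $t\ge Y_0$ and $Z=\sum_{s\le t}x_sx_s^\top$. We may assume that $C_1$ is at least the cost of a block. Then, for every $\theta$, the first $\lfloor t/Y_1\rfloor$ blocks finish by time $t$, except with probability $e^{-t/64}$. By Lemma 6.3, the event
$$\mathcal E=\{\lambda_{\min}(Z)\ge t/(Cb^2)\}$$
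fails with at most this probability. Its complement contributes at most $2L\,\mathbb E|\theta|\,e^{-t/64}$ to $\mathrm{ex}(t)$.

On $\mathcal E$, the posterior density is proportional to $p(\theta)\exp(-\frac12(\theta-\theta^{\rm fre})^\top Z(\theta-\theta^{\rm fre}))$. Integration by parts, which is valid because $\int|\nabla p|\le\sqrt J$, gives
$$\theta^{\rm bay}-\theta^{\rm fre}=Z^{-1}\,\mathbb E[s(\theta)\mid h_t].\tag{6.7}$$

Let $\mathcal D$ be the event that $\mathcal E$ holds and $y:=x(\theta^{\rm bay})-x(\theta^{\rm fre})\ne0$. Given the history and the fresh contexts, the excess regret is $y^\top\theta^{\rm bay}$. This is at most $y^\top(\theta^{\rm bay}-\theta^{\rm fre})$, because $y^\top\theta^{\rm fre}\le0$. Now $|y|\le2\sqrt W$ and $\mathbb EW^2\le CL^4$. By (6.7) and Hölder's inequality, $\mathcal E$ contributes at most
$$\frac{Cb^2L\sqrt J}{t}\,\Pr[\mathcal D]^{1/4}.\tag{6.8}$$

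We next bound $\Pr[\mathcal D]$. On $\mathcal D$ we have $y^\top\theta^{\rm fre}\le0\le y^\top\theta^{\rm bay}$, so
$$|\theta^\top y|/|y|\le\max\{|\theta-\theta^{\rm bay}|,\,|\theta-\theta^{\rm fre}|\}.$$
The vector $y$ is one of at most $K^2$ differences of fresh contexts, all independent of $\theta$. For any fixed unit vector $u$, the density of $u^\top\theta$ is at most $\frac12\int|u^\top\nabla p|\le\sqrt J/2$.

Also, $\theta^{\rm fre}-\theta=Z^{-1}\sum_sx_s\eta_s$ on $\mathcal E$, and $\mathbb E|\sum_sx_s\eta_s|^2\le tL^2$. Hence $\mathbb E[|\theta^{\rm fre}-\theta|^2\mathbf 1_{\mathcal E}]\le Cb^2\Lambda/t$. The same holds for $\theta^{\rm bay}$, which minimizes squared error given $h_t$. So for every $\delta>0$,
$$\Pr[\mathcal D]\le K^2\sqrt J\,\delta+Cb^2\Lambda/(t\delta^2).$$
Optimizing $\delta$ gives $\Pr[\mathcal D]\le C(t_*/t)^{1/3}$, where $t_*=K^4Jb^2\Lambda$. With (6.8),
$$\mathrm{ex}(t)\le2L\,\mathbb E|\theta|\,e^{-t/64}+\frac{Cb^2L\sqrt J}{t}\min\big\{1,(t_*/t)^{1/12}\big\}.$$

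This bound decreases in $t$. Its sum over all $t\ge Y_0$ is $O\big(L\,\mathbb E|\theta|+b^2L\sqrt J\log(2+K^4Jb^2)\big)$. Use the trivial bound in the first $Y_0+B$ rounds, and $t(s)\ge s-B$ afterwards. The theorem follows, since $b^2L\le Y_0$ and $b\le\sqrt{2K}/\rho$. ∎

## 7. Lower Bound: Proof of Theorem 4.3

The best of many similar arms has a nearly deterministic score. We center that score at zero, so that greedy learns very slowly whether it is following the right direction.

We work in two dimensions. For larger $d$, pad $\theta$ and the mean contexts with zeros and ignore the extra coordinates. Below we first fix a small absolute constant $c_1\le1/2$, and then take $c$ sufficiently small.

### The instance

Let $\delta=\kappa^{-1/2}$ and $\alpha^2=c_1\kappa/(\rho^2T)\le1/2$. The prior puts mass $3/4$ on $\theta^+=\alpha(1,\delta)$ and mass $1/4$ on $\theta^-=\alpha(-1,\delta)$.

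Let $M$ be the maximum of $K-1$ independent standard Gaussians, and let $\bar M=\mathbb EM$. By Fact A.3, $0\le\bar M\le\sqrt{2\kappa}$ and $\operatorname{Var}M\le C/\kappa$. There are $K-1$ *ordinary* arms with mean context $(-\rho\bar M,0)$, and one *special* arm.

- For part (a), the special arm is always *risky*, with mean context $(-1,0)$. Set $\gamma=1$.
- For part (b), in each round it is risky with probability $1/2$. Otherwise it is a *probe*, with mean context $\frac12(\delta,-1)$. Set $\gamma=\delta$.

In both cases $\rho\sqrt\kappa\le c\gamma$. Call a round *calm* if all its perturbations have norm at most $\gamma/100$. In a calm round, every ordinary context has norm at most $\gamma/50$.

Put $y=\gamma^2/\rho^2\ge\kappa/c^2$, so that $K\le e^{c^2y}$ and $\kappa/\rho^2\le y^3$. For small $c$,
$$\Pr[\text{not calm}]\le Ke^{-y/20000}\le y^{-6}\le(\rho^2/\kappa)^2.\tag{7.1}$$
In particular, a round is calm and has a risky arm with probability at least $1/4$. Write $\xi_t$ for the first coordinate of the chosen context.

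### Greedy learns slowly

The posterior mean always has the form $\alpha(m,\delta)$. Suppose $m\in[\frac14,\frac34]$. In a calm round, the ordinary arms have estimated reward at least $-\alpha\gamma/40$. The special arm has estimated reward at most $\alpha(-\gamma/8+\gamma/80)$. So greedy picks an ordinary arm.

Let $u=(m,\delta)/|(m,\delta)|$. Then $u_2\le4\delta$ and $0\le1-u_1\le u_2^2$. The first coordinate of the best ordinary arm is distributed as
$$\rho\big(u_1(M-\bar M)-(1-u_1)\bar M+u_2g\big),$$
where $g$ is an independent standard Gaussian. Its second moment is at most $C\rho^2/\kappa$. The special arm is chosen only in rounds that are not calm. So Cauchy–Schwarz and (7.1) give
$$\mathbb E[\xi_t^2\mid h_{t-1},\theta]\le C\rho^2/\kappa\qquad\text{whenever greedy uses }m\in[\tfrac14,\tfrac34].\tag{7.2}$$

Now condition on $\theta=\theta^-$. The log-likelihood ratio of $\theta^-$ to $\theta^+$ is
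$$\lambda_t=\sum_{s\le t}(2\alpha^2\xi_s^2-2\alpha\xi_s\eta_s).$$
The corresponding value of $m$ is $(3-e^{\lambda_t})/(3+e^{\lambda_t})$, which lies in $[\frac14,\frac34]$ if $|\lambda_t|\le\frac12$. Let $\tau$ be the first $t$ with $|\lambda_t|>\frac12$.

For any batch size, (7.2) applies in all rounds up to and including $\tau$. Hence $v:=\alpha^2\,\mathbb E\sum_{s\le\tau\wedge T}\xi_s^2\le Cc_1$. For small $c_1$,
$$\Pr[\tau\le T]\le2\,\mathbb E|\lambda_{\tau\wedge T}|\le4(v+\sqrt v)\le\tfrac12.$$

Each round $t\le\tau$ that is calm and has a risky arm incurs regret at least $\alpha/2$. The event $\{t\le\tau\}$ is independent of the contexts in round $t$. Including the prior probability of $\theta^-$,
$$R(T)\ge\frac14\cdot\frac12\cdot\frac14\cdot\frac{\alpha T}2=\frac{\alpha T}{64}=\frac{\sqrt{c_1\kappa T}}{64\rho}.\tag{7.3}$$

### A competitor that learns quickly

The competitor plays the special arm for $j$ rounds. Afterwards it plays the best arm for whichever of $\theta^\pm$ currently has the larger likelihood. Its expected regret in any round, given the past, is at most $C\alpha$. After round $j$, its regret is zero whenever it uses the true hypothesis.

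Fix the true hypothesis, and let $Q_t$ be the likelihood ratio of the false one to the true one. The competitor uses the false hypothesis in round $t+1$ with probability at most $\mathbb E\sqrt{Q_t}$. A Gaussian integral gives
$$\mathbb E\big[\sqrt{Q_t}\mid h_{t-1},x_t\big]=\sqrt{Q_{t-1}}\;e^{-\alpha^2\xi_t^2/2}.\tag{7.4}$$
In each of the first $j$ rounds, $|\xi_t|\ge1/2$ with probability at least $1/4$. So $\mathbb E\sqrt{Q_t}\le e^{-c_2\alpha^2j}$ for all $t\ge j$, with an absolute constant $c_2>0$. Thus
$$R_0(n)\le C\alpha\big(j+ne^{-c_2\alpha^2j}\big).\tag{7.5}$$

*Part (a).* Take $n=\lceil T/Y\rceil$ and $j=\lceil\log(2+\alpha^2n)/(c_2\alpha^2)\rceil$. Put $H=\alpha^2T=c_1\kappa/\rho^2$. Then (7.5) and (7.3) give
$$Y R_0(n)\le\frac{CY}\alpha\log\Big(3+\frac HY\Big),\qquad R(T)\ge\frac H{64\alpha}.$$
The first bound is at most a tenth of the second once $Y/H$ is below a small absolute constant.

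*Part (b).* We claim that in every round after $j$, the event $|\xi_t|\ge\delta/4$ has conditional probability at least an absolute constant.

If the competitor uses $\theta^-$, it picks the risky arm in every calm round that has one. This proves the claim in that case.

If it uses $\theta^+$, let $u=\theta^+/|\theta^+|$. The probe's mean context is orthogonal to $u$, so its score in direction $u$ is $\rho g$ with $g\sim\mathcal N(0,1)$. The best ordinary score is independent of $g$ and distributed as $\rho(M-u_1\bar M)$. Since $(1-u_1)\bar M\le\delta^2\sqrt{2\kappa}\le\sqrt2$, we have $\mathbb E(M-u_1\bar M)^2\le C$. So the probe is present and chosen with probability at least an absolute constant. If the round is also calm, then $\xi_t\ge\delta/4$. The claim follows from (7.1) when $c$ is small.

After decreasing $c_2$, the claim and (7.4) give
$$\mathbb E\sqrt{Q_t}\le\exp\big(-c_2\alpha^2j-c_2\alpha^2(t-j)/\kappa\big)\qquad\text{for }t\ge j.$$
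Summing over $t$ shows that (7.5) holds with $\kappa/\alpha^2$ in place of $n$ on its right side. Take $j=\lceil\log(2+\kappa)/(c_2\alpha^2)\rceil$. Then $R_0(T)\le C\alpha^{-1}\log(2+\kappa)$. Comparing this with $R(T)\ge H/(64\alpha)$ completes the proof. ∎

## Appendix A. Auxiliary Lemmas

**Lemma A.1.** *Suppose each $\eta_s$ is standard Gaussian given the past and a vector $w_s$. Let $\tau$ be an almost surely finite stopping time with $Q=\sum_{s\le\tau}w_sw_s^\top\preceq\sigma^2I$, where $\sigma$ is deterministic. If $g\sim\mathcal N(0,I)$ is independent of everything else, then*
$$\sum_{s\le\tau}w_s\eta_s+(\sigma^2I-Q)^{1/2}g\sim\mathcal N(0,\sigma^2I).$$

*Proof.* For fixed $y\in\mathbb R^d$, the process
$$\exp\Big(\sum_{s\le t\wedge\tau}\big(\mathrm i\,y^\top w_s\eta_s+\tfrac12(y^\top w_s)^2\big)\Big)$$
is a bounded martingale, so its limit has mean one. After integrating out $g$, the characteristic function of the stated sum at $y$ equals this mean times $e^{-\sigma^2|y|^2/2}$. ∎

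**Lemma A.2.** *Let $0<\epsilon\le1/2$ and $\mathbb E\,e^{\beta^2/\epsilon^2}\le2$. Let $g\sim\mathcal N(0,(1-\epsilon)/2)$ be independent of $\beta$. Then the density of $\beta+g$ is at most $e^{2\epsilon}$ times that of $\mathcal N(0,\frac12)$.*

*Proof.* By Cauchy–Schwarz, $y^2\le(y-\beta)^2/(1-\epsilon)+\beta^2/\epsilon$. So the density at $y$ is at most
$$\pi^{-1/2}e^{-y^2}\cdot(1-\epsilon)^{-1/2}\,\mathbb E\,e^{\beta^2/\epsilon}.$$
Here $(1-\epsilon)^{-1/2}\le e^\epsilon$, and $\mathbb E\,e^{\beta^2/\epsilon}\le2^\epsilon$ by Jensen's inequality. ∎

**Fact A.3** (standard; see [14]). *If $g_1,\dots,g_n$ are centered Gaussians of variance at most $\sigma^2$, with any dependence, then $\mathbb E\max\{0,g_1,\dots,g_n\}\le\sigma\sqrt{2\log(n+1)}$. If they are independent and standard, then $\operatorname{Var}(\max_ig_i)\le C/(1+\log n)$.*
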